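# Phase Transition in the Maximal Entanglement of a Random Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a uniformly random subspace of $\mathbb C^N\otimes\mathbb C^M$ must be in order to contain a maximally entangled state. Let $N\to\infty$ with $M\ge N$ and $M/N$ bounded. A subspace of dimension $d\le N^2/2$ almost surely contains no such state, whereas one of dimension $d>N^2/2$ contains one with probability $1-O(N^{-2})$. More generally, states of Schmidt rank $R$ with a flat spectrum appear exactly when $d$ exceeds $(N-R)(M-R)+R^2/2$. For $M=N$ we also describe the transition itself, with probability tending to one. If $N$ is odd, the number of maximally entangled states jumps from zero to $e^{N^2/4+o(N^2)}$. If $d/N^2\to1/2-\epsilon$ with $\epsilon>0$ small and fixed, the largest Rényi entropy of any fixed finite positive order falls short of $\ln N$ by an amount of order $\epsilon^2e^{-1/(4\epsilon)}$.

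---

A random pure state of two large systems of dimension $N$ has an entanglement entropy within a constant of the maximum $\ln N$ [1]. Closing this last gap by chance is extremely unlikely. Following work on the purity partition function [2], Nadal, Majumdar and Vergassola [3] obtained the distribution of the Rényi entropies by a Coulomb gas method. For the rescaled purity $s=N\,\mathrm{Tr}\rho_A^2$, which equals one at maximal entanglement, their result reads, to leading exponential order,

$$
P(s)\approx e^{N^2/4}\,(s-1)^{N^2/2},\qquad 1<s\le 5/4. \tag{1}
$$

Random states can also be superposed. This raises the question studied here: *how many random states are needed before some superposition of them reaches the end point $s=1$?* Equivalently, suppose that a third party with a $d$-dimensional system shares a random pure state with $A$ and $B$. When does that party have a measurement outcome that leaves $A$ and $B$ exactly maximally entangled? Both numbers in (1) will appear in the answer. The exponent $N^2/2$ is the critical dimension, and the prefactor $e^{N^2/4}$ counts the states that appear there.

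Let $A$ and $B$ have dimensions $N\le M$, and put $n=NM$. We identify a vector of $\mathbb C^N\otimes\mathbb C^M$ with an $N\times M$ matrix, with $\langle x,y\rangle=\mathrm{Tr}\,x^*y$ and norm $\|x\|$. A state is a unit vector $x$. Its Schmidt eigenvalues $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\rho_A=xx^*$, and its Rényi entropies are

$$
S_q=\frac1{1-q}\ln\sum_i\lambda_i^q,\qquad 0<q<\infty,
$$

with $S_1$ the von Neumann entropy. We call a state *flat of rank $R$* if $R$ of its eigenvalues equal $1/R$. The cases $R=1$ and $R=N$ are the product states and the maximally entangled states. Throughout, $V$ is a uniformly distributed complex subspace of dimension $d$, that is, the span of $d$ independent random states.

Much is known about the *least* entangled state of $V$, which governs minimum output entropies [4,5]. In particular, a generic subspace contains a state of Schmidt rank at most $R$ if and only if $d>(N-R)(M-R)$ [6,7]. The reason is that bounded rank is a complex algebraic condition, so a count of dimensions decides existence. Special subspaces that contain no maximally entangled states, or only such states, have also been studied [8,9].

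Maximal entanglement is a *real* algebraic condition, and for it a count of dimensions can only prove absence. For example, the matrices with zero first row form a subspace of codimension just $M$ that contains no maximally entangled state, and neither do the subspaces close to it. For $M=N$, Gordon's escape theorem [10] keeps $V$ away from these states when $d/N^2$ tends to a limit below $1-64/(9\pi^2)\approx0.28$. Its converse [11] requires convexity, which fails here. The closest existence theorem known to us is Subag's [12], on real solutions of systems of independent isotropic Gaussian polynomials. It does not cover the equations $xx^*=1/N$ on $V$.

Our results distinguish three regimes, according to whether $d$ is above (I), at (II) or below (III) a critical dimension. The first theorem locates that dimension exactly, for every rank.

**Theorem 1.** *Fix $\alpha\ge1$, let $1\le R\le N\le M\le\alpha N$, and put*

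$$
d_c(R)=(N-R)(M-R)+R^2/2 .
$$

*If $d\le d_c(R)$, then almost surely $V$ contains no flat state of rank $R$. If $d>d_c(R)$, then it contains one with probability at least $1-C_\alpha/N^2$.*

The threshold for maximally entangled states is thus $N^2/2$, whatever the value of $M$ in this range. By a union bound, with probability $1-O(1/N)$ the ranks of the flat states in $V$ are precisely those with $d>d_c(R)$. For $M=N$, the first flat states appear at $d\approx N^2/3$, with rank about $2N/3$. Their ranks then fill a growing interval, which reaches $N$ when $d$ passes $N^2/2$.

**Theorem 2.** *Let $M=N$ be odd and $d=(N^2+1)/2$. The number $\mathcal N$ of maximally entangled states in $V$, counted up to a phase, is almost surely finite, and $N^{-2}\ln\mathcal N\to1/4$ in probability as $N\to\infty$.*

**Theorem 3.** *There are $\epsilon_0>0$ and, for every $0<q<\infty$, constants $c_q,C_q>0$ with the following property. Let $M=N\to\infty$ and $d/N^2\to1/2-\epsilon$, where $0<\epsilon\le\epsilon_0$ is fixed. Then, with probability tending to one,*

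$$
c_q\,\epsilon^2e^{-1/(4\epsilon)}\ \le\ \ln N-\max_{x\in V,\ \|x\|=1}S_q(x)\ \le\ C_q\,\epsilon^2e^{-1/(4\epsilon)} .
$$

By inclusion of subspaces, the gap stays positive whenever $d/N^2$ tends to a limit below $1/2$. It vanishes faster than any power of $\epsilon$, so in this sense the transition is of infinite order. Theorem 3 also shows that counting dimensions is not reliable for general spectra. For $M=N$, the count allows any prescribed spectrum with distinct positive eigenvalues once $d>N/2$. Yet such a spectrum with entropy $\ln N-o(1)$ is absent until $d\approx N^2/2$.

The existence proofs rest on a second moment of the kind used in slicing theorems [13], combined with planting [14]. The difficulty is to control pairs of states at all overlaps, up to the exact critical dimension. Flat states form a minimal submanifold of the sphere, and this reduces the problem to the first $\sqrt N$ moments of the overlap, which can be computed.

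We write $(a)_j=a(a+1)\cdots(a+j-1)$, and "w.h.p." means with probability tending to one. Constants may depend on $\alpha$, and we may assume that $N$ is large. We use the following standard facts [15].

- An $a\times b$ real or complex Gaussian matrix with entries of variance one, where $a\ge b\to\infty$ and $a/b$ converges, has extreme singular values $\sqrt a\pm\sqrt b+o(\sqrt a)$ in probability.
- A GUE matrix $K$ of size $N$, traceless or not, satisfies $\|K\|_{\rm op}^2\le 9\,\mathrm{Tr}K^2/N$ w.h.p.
- Lipschitz functions of Gaussian vectors have Gaussian concentration.

*Planting a flat state.* Let $L$ be the set of flat states of rank $R$. It is an orbit of $U(N)\times U(M)$, and its invariant probability measure $\mu$ is its normalized Riemannian volume. At $x=R^{-1/2}\mathrm{diag}(1_R,0)$ the tangent vectors are

$$
\tau=\begin{pmatrix} iK&B_1\\ B_2&0\end{pmatrix},\qquad K=K^*. \tag{2}
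$$

Thus $L$ has real dimension $2h+1$, and its quotient by phases has dimension $2h$, where

$$
h=R(N+M-2R)+\frac{R^2-1}{2}.
$$

In terms of the codimension $k=n-d$, the condition $d>d_c(R)$ is equivalent to $k\le h$.

From now on $A$ denotes a $k\times n$ matrix of independent standard complex Gaussians, and $V=\ker A$. For $t>0$ and a unit vector $x$, define

$$
w_A(x)=(1+1/t)^k\,e^{-\|Ax\|^2/t},\qquad \nu_A=w_A\,\mu,\qquad \theta=(1+t)^{-2}.
$$

Gaussian integration gives

$$
\mathbb E\,w_A(x)=1,\qquad \mathbb E\,w_A(x)w_A(y)=\bigl(1-\theta|\langle x,y\rangle|^2\bigr)^{-k}. \tag{3}
$$

The planted law $\mathbb P_x$ is the law of $A$ reweighted by $w_A(x)$. Under it, $Ax$ has independent complex Gaussian entries of variance $t/(1+t)$. The restriction of $A$ to $x^\perp$ is independent of $Ax$ and remains standard Gaussian.

Let $r=|\langle x,y\rangle|$ for independent $x,y\sim\mu$, and put

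$$
m_j=\mathbb E\,r^{2j},\qquad a_j=\frac{(k)_j}{j!}\,m_j,\qquad \bar a_j=\frac{(k)_j}{(n)_j},\qquad D=\sum_{j\ge0}\theta^j(a_j-\bar a_j).
$$

**Lemma 1.** *Let $G(V)\subset L$ depend measurably on $V$, and suppose that $\mathbb P_x(x\notin G(V))\le\eta$ for all $x\in L$. Then, except with probability at most $16D+4\eta$,*

$$
\mathbb E\bigl[\nu_A(G(V))\,\big|\,V\bigr]\ge1/2 .
$$

*In particular, $G(V)$ is then nonempty.*

*Proof.* Put $Z=\nu_A(L)$, and let $\bar Z$ be the average of $w_A$ over the whole unit sphere. For uniform $y$ on the sphere and any unit $x$, we have $\mathbb E|\langle x,y\rangle|^{2j}=j!/(n)_j$. Expanding (3) therefore gives

$$
\mathbb EZ^2=\sum_j\theta^ja_j,\qquad \mathbb EZ\bar Z=\mathbb E\bar Z^2=\sum_j\theta^j\bar a_j ,
$$

so that $\mathbb E(Z-\bar Z)^2=D$.

The function $\mathbb E[\bar Z|V]$ is unitarily invariant, hence equal to one. Jensen's inequality yields $\mathbb E(\mathbb E[Z|V]-1)^2\le D$. Thus $\mathbb E[Z|V]\ge3/4$ except with probability at most $16D$.

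Finally, $\mathbb E\,\nu_A(L\setminus G(V))\le\eta$. So the conditional expectation of this mass exceeds $1/4$ with probability at most $4\eta$. ∎

*Moments of the overlap.* The next lemma is a moment version of volume comparison for minimal submanifolds [16]. Minimality itself follows from a classical symmetry argument [17], which we include.

**Lemma 2.** *For all $j\ge1$, $m_j\le\dfrac{j}{h+j}\,m_{j-1}$. Hence the sequence $a_j$ is nonincreasing if $k\le h$.*

*Proof.* Let $\Delta$ be the Laplace–Beltrami operator of $L$. The vector $\Delta x$, obtained by applying it to the coordinate functions, is normal to $L$ and is fixed by the stabilizer of $x$.

By (2), the normal vectors are $\mathrm{diag}(H,B_3)$ with $H$ Hermitian. The stabilizer contains $U(R)\times U(N-R)\times U(M-R)$, and the only normal vectors fixed by this group are the real multiples of $x$. The identity $\Delta\|x\|^2=0$ determines the multiple:

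$$
\Delta x=-(2h+1)x .
$$

Fix $y\in L$ and put $u(x)=\mathrm{Re}\langle y,x\rangle$. Then $\Delta u=-(2h+1)u$ and $|\nabla u|^2\le1-u^2$. Integration by parts gives

$$
(2h+1)\int u^{2j}d\mu=(2j-1)\int u^{2j-2}|\nabla u|^2d\mu\le(2j-1)\int(u^{2j-2}-u^{2j})\,d\mu .
$$

Phase invariance gives $\int u^{2j}d\mu=4^{-j}\binom{2j}{j}m_j$, and the first claim follows. It implies $a_j/a_{j-1}\le(k+j-1)/(h+j)$, which proves the second. ∎

**Lemma 3.** *Suppose that $k\le2RM$ and $k\le(1-\frac1{3\alpha})n$, and put $J=\lfloor\sqrt N\rfloor$. Then*

$$
\sum_{j\le J}(a_j-\bar a_j)_+=O(N^{-2}),\qquad a_J=O(e^{-J/(4\alpha)}).
$$

*If $R=N=M$, then also $m_j\le j!/n^j$ for every $j$.*

*Proof.* We use Schur–Weyl duality and the hook-content formula [18]. For a partition $\kappa$ of $j$, let $f^\kappa$ be the number of its standard tableaux. Write $c(\square)$ for the column index minus the row index of a box, and $[N]_\kappa=\prod_{\square\in\kappa}(N+c(\square))$.

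The space $\mathrm{Sym}^j(\mathbb C^N\otimes\mathbb C^M)$ is a sum of inequivalent irreducible representations of $U(N)\times U(M)$. Their dimensions are $s_\kappa(1^N)s_\kappa(1^M)$, where $s_\kappa(1^N)=f^\kappa[N]_\kappa/j!$. The component of $x^{\otimes j}$ of type $\kappa$ has squared norm $f^\kappa s_\kappa(\lambda_1,\dots,\lambda_N)$, which equals $f^\kappa s_\kappa(1^R)R^{-j}$ on $L$. Schur orthogonality now gives

$$
m_j=\sum_\kappa\frac{\bigl(f^\kappa s_\kappa(1^R)R^{-j}\bigr)^2}{s_\kappa(1^N)s_\kappa(1^M)}
=\frac1{R^{2j}}\sum_\kappa(f^\kappa)^2\frac{[R]_\kappa^2}{[N]_\kappa[M]_\kappa}, \tag{4}
$$

where $\kappa$ has at most $R$ rows. For $R=N=M$ this is the formula of [19], and the last claim follows from $\sum_\kappa(f^\kappa)^2\le j!$.

Let $\pi(\kappa)=(f^\kappa)^2[R]_\kappa^2/(j!\,(R^2)_j)$. This is the probability of type $\kappa$ for $j$ copies of a uniformly random state of $\mathbb C^R\otimes\mathbb C^R$. Equation (4) becomes

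$$
m_j=\frac{j!\,(R^2)_j}{n^jR^{2j}}\ \mathbb E_\pi\frac{n^j}{[N]_\kappa[M]_\kappa}.
$$

The content sum $C_\kappa=\sum_\square c(\square)$ is the eigenvalue of the sum of all transpositions of the $j$ copies of one subsystem. Hence $\mathbb E_\pi C_\kappa$ equals $\binom j2$ times a mean purity, and is nonnegative.

For $j\le J$, the bounds $|c(\square)|\le j$ and $|C_\kappa|\le j^2/2$ give

$$
\frac{n^j}{[N]_\kappa[M]_\kappa}=1-C_\kappa\Bigl(\frac1N+\frac1M\Bigr)+O\Bigl(\frac{j^4}{N^2}\Bigr).
$$

Consequently

$$
a_j\le b_j\Bigl(1+\frac{Cj^4}{N^2}\Bigr),\qquad b_j=\prod_{i=0}^{j-1}\frac{k+i}{n}\Bigl(1+\frac i{R^2}\Bigr).
$$

Since $n\ge R^2$, we also have $\bar a_j\ge b_j(1-j^2/R^2)$.

For $i\le J$ we have $(k+i)/n\le3R/N$. So each factor of $b_j$ is at most $k/n+O(N^{-1/2})$, which is at most $g:=1-1/(4\alpha)$. This proves the bound on $a_J$.

The product of the first two factors is at most $12R^2/N^2$. For $2\le j\le J$ it follows that

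$$
a_j-\bar a_j\le\frac{12R^2}{N^2}\,g^{j-2}\Bigl(\frac{Cj^4}{N^2}+\frac{j^2}{R^2}\Bigr)\le\frac{C'j^4g^{j-2}}{N^2}.
$$

The terms with $j=0,1$ vanish, because $m_1=1/n$. Summing over $j$ completes the proof. ∎

*Regime I: existence above the threshold.* We prove Theorem 1. Suppose first that $k>h$. The pairs $(A,x)$ with $Ax=0$ and $x\in L$, taken modulo the phase of $x$, form a manifold of dimension $2kn+2h-2k<2kn$. Its projection to the space of matrices $A$ has measure zero. This proves absence.

For existence it suffices to take $k=\lfloor h\rfloor$, since a larger random subspace contains a uniformly random subspace of this codimension. Then $k\le2RM$ and

$$
n-k\ge(N-R)^2+R^2/2\ge N^2/3\ge n/(3\alpha).
$$

Choose $t=n^{-35}$, so that $1-\theta\ge t$. Lemmas 2 and 3 give

$$
D\le O(N^{-2})+a_J/t=O(N^{-2}). \tag{5}
$$

Let $G(V)$ be the set of $x\in L$ within distance $2n^{-9}$ of a point of $V\cap L$. We show that

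$$
\mathbb P_x(x\notin G(V))=O(N^{-2}). \tag{6}
$$

By invariance we may take $x$ as in (2). Apart from an exponentially small $\mathbb P_x$-probability, $\|A\|_{\rm op}\le3\sqrt n$ and $\|Ax\|^2\le2nt$.

We first solve the linearized equation. Let $T_1$ be the space of vectors (2) with $K=0$, of complex dimension $\ell=R(N+M-2R)$. Let $T_2$ be the space of those with $B_1=B_2=0$ and $\mathrm{Tr}K=0$, of real dimension $R^2-1$. Both lie in $x^\perp$. A complex orthonormal basis of $T_1$ and a real orthonormal basis of $T_2$ are together orthonormal for the Hermitian product. Their images under $A$ are therefore independent standard complex Gaussian vectors.

Thus $A|_{T_1}$ is a complex Gaussian $k\times\ell$ matrix, with $k\ge\ell$. Let $\Pi$ project onto the orthogonal complement of its range. Given $\Pi$, the map $\Pi A|_{T_2}$ is a real Gaussian matrix with $2(k-\ell)\le R^2-1$ rows and $R^2-1$ columns.

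Each of these two matrices, if nonempty, has smallest singular value at least $n^{-3}$ except with probability $O(n^{-3/2})$. To see this, consider the rows or the columns, whichever are fewer. The smallest singular value is at least $n^{-1/2}$ times the least distance from one of them to the span of the others. Each of these at most $n$ distances is below $u$ with probability $O(u)$.

Given $b\in\mathbb C^k$, take the minimal solution $\tau_2\in T_2$ of $\Pi A\tau_2=\Pi b$, and then solve $A\tau_1=b-A\tau_2$ in $T_1$. This defines a real-linear right inverse $\mathcal I:\mathbb C^k\to T_1\oplus T_2$ of $A$, of norm at most $n^7$.

To pass to an exact solution, associate with the vector (2) the anti-Hermitian matrices

$$
X=\sqrt R\begin{pmatrix} iK&-B_2^*\\ B_2&0\end{pmatrix},\qquad Y=\sqrt R\begin{pmatrix}0&B_1\\-B_1^*&0\end{pmatrix},
$$

and put $\phi(\tau)=e^Xxe^Y\in L$. We have $Xx+xY=\tau$, and Taylor's formula gives $\|\phi(\tau)-x-\tau\|\le4R\|\tau\|^2$. The continuous map

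$$
\tau\longmapsto-\mathcal I\bigl(Ax+A(\phi(\tau)-x-\tau)\bigr)
$$

sends the ball of radius $n^{-9}$ in $T_1\oplus T_2$ into itself. Indeed, its values there have norm at most $n^7(\sqrt2\,n^{-17}+12\,n^{-17})$.

By Brouwer's theorem it has a fixed point. At this point $A\phi(\tau)=0$ and $\|\phi(\tau)-x\|\le2n^{-9}$. This proves (6), and Theorem 1 follows from (5), (6) and Lemma 1. ∎

*Regime II: the number of states at the threshold.* From here on $R=N=M$, so that $n=N^2$ and $L=U(N)/\sqrt N$. The classical formula for the volume of $U(N)$ gives

$$
\mathrm{vol}\,L=\frac{N^{-n/2}(2\pi)^{N(N+1)/2}}{\prod_{j<N}j!},\qquad \frac1n\ln\mathrm{vol}\,L=\frac12\ln\frac{2\pi}n+\frac34+o(1). \tag{7}
$$

We also need the free energy of the Gross–Witten–Wadia Coulomb gas [20], established rigorously in [21]:

$$
\lim_{N\to\infty}\frac1{N^2}\ln\int_{U(N)}e^{zN\,\mathrm{Re\,Tr}\,U}dU=F(z)=\begin{cases}z^2/4,&0\le z\le1,\\ z-\frac34-\frac12\ln z,&z\ge1.\end{cases}
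$$

The overlap $r$ is distributed as $|\mathrm{Tr}\,U|/N$. The phase of $\mathrm{Tr}\,U$ is uniform and independent of its modulus. Replacing the real part by the modulus therefore changes the integral only by a factor $O(\sqrt n)$ at fixed $z$. Hence

$$
n^{-1}\ln\mathbb E\,e^{znr}\to F(z). \tag{8}
$$

We now prove Theorem 2, where $k=h=(n-1)/2$. Apply the Kac–Rice formula [22] on $L$ modulo phases. The density of $Ax$ at zero is $\pi^{-k}$. The derivative $A|_{T_2}$ is independent of $Ax$ and is a real $2k\times2k$ Gaussian matrix with entries of variance $1/2$. Therefore

$$
\mathbb E\,\mathcal N=\frac{\mathrm{vol}\,L}{2\pi}\,\pi^{-k}\,\mathbb E\bigl|\det A|_{T_2}\bigr|\le\frac{\mathrm{vol}\,L}{2\pi}\,(2\pi)^{-k}\sqrt{(2k)!}=e^{n/4+o(n)}.
$$

This proves finiteness and, by Markov's inequality, the upper bound.

For the lower bound, keep $t$ and $G(V)$ from Regime I. Fix $b\ge1$ and put $j_0=\lceil bn\rceil$. Partition $G(V)$ into $\mathcal N$ cells according to the nearest solution up to phase. Two points of one cell have overlap at least $1-8n^{-18}$, so they satisfy $|\langle x,y\rangle|^{2j_0}\ge1/2$. The Cauchy–Schwarz inequality gives

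$$
\nu_A(G(V))^2\le2\mathcal N\,Q,\qquad Q=\iint|\langle x,y\rangle|^{2j_0}\,d\nu_A(x)\,d\nu_A(y).
$$

Since $\mathcal N$ depends only on $V$, Lemma 1 and Jensen's inequality show that $8\mathcal N\,\mathbb E[Q|V]\ge1$ w.h.p.

The coefficients $(k)_j/j!$ increase with $j$. By (3) and Lemma 2,

$$
\mathbb EQ=\sum_j\theta^j\frac{(k)_j}{j!}m_{j+j_0}\le\sum_j\theta^ja_{j+j_0}\le a_{j_0}/t .
$$

By Markov's inequality, $\mathcal N\ge t/(8na_{j_0})$ w.h.p.

It remains to bound $a_{j_0}$. From $r\le e^{r-1}$ and (8),

$$
n^{-1}\ln m_{j_0}\le-\tfrac34-\tfrac12\ln(2b)+o(1).
$$

Also $(k)_{j_0}/j_0!\le(e(k+j_0)/k)^k$. Together these give

$$
n^{-1}\ln a_{j_0}\le-\frac14+\frac12\ln\Bigl(1+\frac1{2b}\Bigr)+o(1).
$$

Since $b$ can be arbitrarily large, Theorem 2 follows. ∎

*Regime III: the gap below the threshold.* We prove Theorem 3. Now $k/n\to\gamma=1/2+\epsilon$. We take $\epsilon$ small, and in particular $\gamma<0.6$.

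*(a) A nearly flat state exists.* Choose

$$
t=2\epsilon\,e^{1-1/(4\epsilon)} .
$$

We first show that $D\to0$. Lemma 3 handles the terms $j\le J$. For $J<j\le n/8$ it gives $a_j\le(k)_j/n^j\le0.8^j$.

For the terms $j>n/8$, split the expectation defining $m_j$ at $r=1/8$. On $r\le1/8$ we have $r^{2j}\le16^{-n/8}4^{-j}$, so this event contributes at most $16^{-n/8}(4/3)^k\to0$. The remaining contribution is at most

$$
\mathbb E\bigl[(1-\theta r^2)^{-k};\ r>1/8\bigr]. \tag{9}
$$

By (8) and Chernoff's bound, $\mathbb P(r\ge u)\le e^{-nI(u)+o(n)}$ for each $0\le u<1$, where

$$
I(u)=\begin{cases}u^2,&u\le1/2,\\ \frac14-\frac12\ln\bigl(2(1-u)\bigr),&u\ge1/2.\end{cases}
$$

Here $\theta<1$ is fixed and $I(u)\to\infty$ as $u\to1$. A sufficiently fine finite partition of $[1/8,1]$ therefore shows that (9) tends to zero, provided that

$$
\psi(u)=-I(u)-\gamma\ln(1-\theta u^2)<0\qquad\text{on }[1/8,1).
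$$

For $u\le1/2$ we have $\psi(u)\le-u^2(1-4\gamma/3)<0$. For $u=1-v$ with $0<v\le1/2$, use

$$
1-\theta u^2\ge(v+t)(2-v)e^{-2t},\qquad -\tfrac12\ln(1-v/2)\le v/3 .
$$

These give

$$
\psi(u)\le-\frac14+\frac v3+2t+\Bigl[\frac12\ln v-\gamma\ln(v+t)\Bigr].
$$

The bracket is largest at $v=t/(2\epsilon)$, where it is at most $\epsilon\ln(2\epsilon/t)=1/4-\epsilon$. So $\psi\le-2\epsilon/3+2t<0$ for $v\le\epsilon$. The bracket is also at most $\epsilon\ln(1/v)$. So $\psi\le-1/12+2t+\epsilon\ln(1/\epsilon)<0$ for $v\ge\epsilon$. Hence $D\to0$.

Next we construct a nearly flat state under the planted law. By invariance take $x=1_N/\sqrt N$. Put $b=Ax$ and $B=A|_{x^\perp}$. The space $T_2$ consists of the traceless anti-Hermitian matrices, and $x^\perp=T_2\oplus iT_2$. Decompose

$$
b=B\tau+b_1,\qquad \tau\in T_2,
$$

with $b_1$ orthogonal to $BT_2$ for the real inner product. The following bounds hold w.h.p. under $\mathbb P_x$.

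- We have $\|b\|^2\le nt$.
- We have $\|b_1\|^2\le2\epsilon nt$, since $b_1$ is the projection of $b$ onto an independent real subspace of dimension $2k-n+1$.
- The real $2k\times(n-1)$ matrix $B|_{T_2}$ has smallest singular value at least $\epsilon\sqrt n/2$.
- The complex $k\times(n-1)$ matrix $B$ has smallest singular value at least $\sqrt n/5$.

Put $\zeta=B^*(BB^*)^{-1}b_1$. Then

$$
p=x-\tau-\zeta\in V,\qquad \|\tau\|\le2\sqrt t/\epsilon,\qquad\|\zeta\|\le5\sqrt{2\epsilon t}.
$$

Write $p=(1+H+iK)/\sqrt N$ with $H,K$ traceless Hermitian, and let $|X|^2=\mathrm{Tr}\,X^*X/N$. Then $|H|\le\|\zeta\|$ and $|K|\le\|\tau\|+\|\zeta\|$.

Every real orthogonal map of $T_2$ extends to a unitary map of $x^\perp$. It preserves the law of $(b,B)$, and our construction is equivariant under it. Thus each of $H$ and $K$ has a rotation-invariant law, and its direction is that of a traceless GUE matrix. It follows that w.h.p.

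$$
\|H\|_{\rm op}=O(\sqrt{\epsilon t}),\qquad \|K\|_{\rm op}=O(\sqrt t/\epsilon).
$$

Hence $Np^*p=1+2H+O(t/\epsilon^2)$ in operator norm. The Schmidt eigenvalues of $p/\|p\|$ therefore satisfy

$$
\max_i|N\lambda_i-1|\le C\sqrt{\epsilon t}\le C'\epsilon\,e^{-1/(8\epsilon)}. \tag{10}
$$

Apply Lemma 1 with $G(V)=L$ if $V$ contains a state satisfying (10), and with $G(V)$ empty otherwise. It shows that such a state exists w.h.p. under the original law. Since $\sum_i(N\lambda_i-1)=0$, a second-order Taylor expansion gives $\ln N-S_q\le C_q\epsilon^2e^{-1/(4\epsilon)}$ for this state.

*(b) No state is much flatter.* Now choose

$$
t=\epsilon\,e^{-5-1/(4\epsilon)},\qquad W=\int_Le^{-\|Ax\|^2/t}\,d\mu(x).
$$

By (3), $\mathbb EW\le t^k$. Hence w.h.p.

$$
n^{-1}\ln W\le\gamma\ln t+o(1),\qquad \|A\|_{\rm op}\le2\sqrt n. \tag{11}
$$

We show that the neighborhood of a single point $x_0\in L$ with $\|Ax_0\|^2\le\epsilon nt$ would violate (11).

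Give the Hermitian matrices the Euclidean norm $|\cdot|$. For $x_0=U/\sqrt N$, define

$$
B_UK=A(ix_0K),\qquad \Sigma_U=B_U^{\mathsf T}B_U/n,\qquad \Lambda(U)=n^{-1}\ln\det(\Sigma_U+\epsilon^2).
$$

We need a bound on $\Lambda$ that is uniform in $U$. For fixed $U$, the map $B_U$ is a real $2k\times n$ Gaussian matrix with entries of variance $1/2$. The Wishart identities

$$
\mathbb E\det\Sigma_U=\prod_{i=0}^{n-1}\frac{2k-i}{2n},\qquad \mathbb E\,\mathrm{Tr}\,\Sigma_U^{-1}=\frac{2n^2}{2k-n-1},
$$

together with Jensen's inequality and $\ln\det(\Sigma+\epsilon^2)\le\ln\det\Sigma+\epsilon^2\,\mathrm{Tr}\,\Sigma^{-1}$, give

$$
\mathbb E\Lambda(U)\le2\gamma\ln\gamma-2\epsilon\ln\epsilon-1+\epsilon+o(1).
$$

As a function of $B_U$ in the Frobenius norm, $\Lambda$ has Lipschitz constant at most $1/(\epsilon n)$. It therefore exceeds its mean by $\epsilon/2$ with probability at most $e^{-\epsilon^4n^2/4}$. On the event (11), we also have $|\Lambda(U)-\Lambda(U')|\le2\|U-U'\|_{\rm op}/\epsilon$. The group $U(N)$ has a net of mesh $1/N$ in operator norm with at most $(3N)^{2n}$ points. A union bound now gives, w.h.p.,

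$$
\sup_U\Lambda(U)\le2\gamma\ln\gamma-2\epsilon\ln\epsilon-1+2\epsilon. \tag{12}
$$

Fix $A$ satisfying (11) and (12), and suppose that $\|Ax_0\|^2\le\epsilon nt$. Use the Cayley coordinates

$$
x(K)=x_0\frac{1+iK/2}{1-iK/2},\qquad d\mu=\frac{\det(1+K^2/4)^{-N}}{\mathrm{vol}\,L}\,dK .
$$

They satisfy $\|x(K)-x_0-ix_0K\|\le|K^2|/2$. Let $\mathbb E_K$ denote the average over a centered Gaussian $K$ with covariance $\frac t{2n}(\Sigma_U+\epsilon^2)^{-1}$. Jensen's inequality, applied relative to this Gaussian density, gives

$$
\frac{\ln W}n\ge\frac12\ln\frac{\pi et}{n}-\frac{\Lambda(U)}2-\frac{\ln\mathrm{vol}\,L}{n}-\frac{\mathbb E_K|K|^2}{4}-\frac{\mathbb E_K\|Ax(K)\|^2}{nt}. \tag{13}
$$

Adding an independent centered Gaussian matrix turns $K$ into a GUE matrix with mean squared norm $\sigma=t/(2\epsilon^2)$. By convexity, $\mathbb E_K|K|^2\le\sigma$ and $\mathbb E_K|K^2|^2\le3\sigma^2$. Moreover,

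$$
\mathbb E_K\|Ax_0+B_UK\|^2\le\epsilon nt+nt/2=\gamma nt .
$$

By the triangle inequality in $L^2$,

$$
\frac{\mathbb E_K\|Ax(K)\|^2}{nt}\le\Bigl(\sqrt\gamma+\frac{\sqrt t}{\epsilon^2}\Bigr)^2 .
$$

Insert these bounds, together with (7) and (12), into (13). For small $\epsilon$ we have $\frac12\ln2+\gamma\ln\gamma\le\epsilon$, and the error terms containing $t/\epsilon^2$ or $\sqrt t/\epsilon^2$ total less than $\epsilon/2$. For large $N$ we obtain

$$
\frac{\ln W}{n}\ge\frac12\ln t-\frac14+\epsilon\ln\epsilon-4\epsilon=\gamma\ln t+\epsilon .
$$

This contradicts (11).

Thus w.h.p. $\|Ax\|^2>\epsilon nt$ for all $x\in L$. Every state $p\in V$ then satisfies $\|p-x\|^2\ge\epsilon t/4$ for all $x\in L$. Choose $x$ with the same Schmidt bases as $p$, and put $f=\sum_i\sqrt{\lambda_i/N}$. Then

$$
\ln N-S_{1/2}(p)=-2\ln f\ge2(1-f)=\|p-x\|^2\ge\epsilon t/4 .
$$

For $q\ge1/2$ we have $S_q\le S_{1/2}$. For $q<1/2$, Jensen's inequality gives $N^{-1}\sum_i(N\lambda_i)^q\le f^{2q}$, and hence $\ln N-S_q\ge q(\ln N-S_{1/2})$. This proves the lower bound for all $q$ and completes the proof of Theorem 3. ∎

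To conclude, at bounded aspect ratio a large random subspace contains flat states of each rank, with high probability, as soon as the dimensions permit. For two systems of equal dimension, the entanglement missing from a single random state is recovered completely by superposing just over $N^2/2$ such states. Below that point the gap closes with an essential singularity, whose rate is fixed by the prefactor in (1). We have not determined the constant in Theorem 3, the value of the gap far from the threshold, or the threshold when $M/N$ is unbounded. The proofs also give no efficient way of finding the states.
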